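\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,mathrsfs,booktabs}
\usepackage{algorithm,algorithmic}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Differentially Private ADMM with Iteration-Free Privacy Loss and Few Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Differentially private ADMM lets a network of agents train a classifier without exposing their records, but it pays for privacy in every iteration. For the PP-ADMM algorithm of Ding et al., the stated zero-concentrated differential privacy (zCDP) loss after $T$ iterations is $T(\rho_1+\rho_2)$, where $\rho_2$ is the price of solving the local problems inexactly. We propose (Improved) Functionally Perturbed ADMM, called FP-ADMM and IFP-ADMM. Each agent occasionally replaces its objective by a noisy polynomial, and the iterations between two such releases cost no privacy. The total loss depends neither on $T$ nor on the tolerance of the local optimizer. For classifiers of bounded norm, FP-ADMM reaches excess risk $\alpha$ with $O(\alpha^{-1/3})$ releases for every smooth Lipschitz convex margin loss. For logistic regression, IFP-ADMM needs only $O(\log\log(1/\alpha))$ releases, with no assumption on the conditioning of the data. The best previous bound we know at a comparable sample size is $\tilde O(\alpha^{-1/2})$. With $N$ agents holding $n$ records each in dimension $d$, both algorithms have privacy loss $O((\min\{d,1/\alpha\}+\log(1/\alpha))/(Nn^2\alpha^2))$. For logistic regression we prove a lower bound, valid for all interactive protocols with public messages, that matches this apart from the additive logarithm.
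\end{abstract}

\maketitle

\section{Introduction}
Training data are often spread over hospitals, banks or devices that cannot pool them. The Alternating Direction Method of Multipliers (ADMM) suits this situation, because each agent only solves a problem on its own records and exchanges the solution with its neighbors. These solutions still reveal information about the records. One therefore asks that all messages together satisfy differential privacy (DP).

There are two main ways to obtain such a guarantee. The first adds fresh noise to the iterations, either to the local objective or to its solution \cite{zhangzhu,zhang18,huang}. Objective perturbation \cite{chaudhuri} originally required exact minimizers. Ding et al.\ \cite{ding} removed this requirement from ADMM by adding a second noise to an approximate minimizer, as Iyengar et al.\ \cite{iyengar} had done centrally. Their main theorem states that the resulting PP-ADMM is $T(\rho_{i1}+\rho_{i2})$-zCDP for agent $i$, where $T$ counts the iterations and the two terms pay for the two noises. Their variant IPP-ADMM caps the number of broadcasts, but has no accuracy guarantee. Redberg et al.\ \cite{redberg} later sharpened the accounting for one approximate minimization, and composing their bound still gives a loss linear in $T$. Amplification by iteration \cite{cyffers,chan} helps when intermediate iterates are hidden.

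The second way privatizes the objective function itself, after which optimization is post-processing \cite{fm,nozari}. Here the difficulty is accuracy. Polynomial approximation gives a one-shot locally private logistic regression with superpolynomially many records \cite{zheng}, and for some smooth margin losses one round needs exponentially many \cite{dagan}.

The best known trade-off without a trusted server comes from noisy gradient methods \cite{lowy,gao}. Let $B$ bound the norm of the reference classifier and let $c_1$ be the smoothness of the loss. Gao et al.\ \cite{gao} reach excess risk $\alpha$ from a nearly optimal number of records with $\tilde O(\sqrt{c_1B^2/\alpha}+1)$ noisy releases per agent, for all smooth Lipschitz convex losses. Private second-order and preconditioned methods \cite{ganesh,auddy,koskela} can be faster, but their guarantees involve a curvature lower bound or a condition number.

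In this paper we combine the two ways, for the margin losses studied in \cite{ding}. Our algorithms, FP-ADMM and IFP-ADMM, privatize a polynomial model of each local objective, run ADMM on the models for as long as desired, and renew the models only a few times. The contributions are listed below and compared in Table~\ref{tab}.

\begin{itemize}
\item We replace the factor $T$ in the privacy theorem of \cite{ding} by the number $K$ of releases. We also remove the term $\rho_{i2}$ and the privacy condition on the regularizer (Theorem~\ref{thm:priv}).
\item We show that $K=O((c_1B^2/\alpha)^{1/3}+\log(B/\alpha))$ suffices for excess risk $\alpha$, at a privacy loss of the order of one gradient released with error $\alpha/B$ (Theorem~\ref{thm:fp}). This gives a sample complexity that is free of the dimension (Theorem~\ref{thm:pop}).
\item For logistic regression we reduce the number of releases to $O(B^{8/3}+B\log\log(B/\alpha))$, with the same privacy loss up to an absolute constant (Theorem~\ref{thm:ifp}).
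\item We prove that this privacy loss is optimal (Theorem~\ref{thm:lb}), and that PP-ADMM needs $T=\Omega(\alpha^{-1/3})$ for logistic regression however it is tuned (Theorem~\ref{thm:pp}).
\end{itemize}

\begin{table}[t]
\caption{Cost of excess risk $\alpha$ for constant $B$ and $c_1$. The zCDP loss is in units of $1/(Nn^2\alpha^2)$, and $d_*=\min\{d,1/\alpha\}$. For \cite{gao} we read $\epsilon^2/\log(1/\delta)$ as the loss.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
Method & Releases & Privacy loss\\
\midrule
PP-ADMM \cite{ding} & $T=\Omega(\alpha^{-1/3})$ & no explicit rate\\
Gao et al.\ \cite{gao} & $\tilde O(\alpha^{-1/2})$ & $\tilde O(d)$\\
FP-ADMM & $O(\alpha^{-1/3})$ & $O(d_*+\log\frac1\alpha)$\\
IFP-ADMM (logistic) & $O(\log\log\frac1\alpha)$ & $O(d_*+\log\frac1\alpha)$\\
Lower bound (logistic) & any & $\Omega(d_*)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} states the problem and the tools. Section~\ref{sec:fp} presents and analyzes FP-ADMM, and Section~\ref{sec:ifp} does the same for IFP-ADMM. Section~\ref{sec:lb} contains the lower bounds, and Section~\ref{sec:concl} concludes. Borrowed techniques are credited where they are used.

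\section{Problem Formulation and Preliminaries}\label{sec:prelim}
There are $N\ge2$ agents on a connected undirected graph with edge set $\mathscr E$, and $\mathscr B_i$ is the set of neighbors of agent $i$. Agent $i$ holds a dataset $D_i$ of $n$ records. We identify a labeled example with the product $z\in\R^d$ of its label and its feature vector, and assume $\|z\|\le1$. Norms are Euclidean for vectors and spectral for matrices. The loss satisfies $|\Ls'|\le1$ and $0\le\Ls''\le c_1$, which covers the class in \cite{ding}. The empirical risk is
\[
F(\theta)=\frac1{Nn}\sum_{i=1}^N\sum_{z\in D_i}\Ls(z^T\theta).
\]
We compete with all classifiers of norm at most $B$. Let $\theta^*$ minimize $F$ on $\|\theta\|\le B$, and put $\Delta(\theta)=F(\theta)-F(\theta^*)$. The target accuracy is $\alpha\in(0,B/2]$, and $J=\lceil\log_2(B/\alpha)\rceil$. The constants $c$, $C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute from now on.

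\subsection{ADMM}
To minimize $\sum_if_i$ over a closed ball $\mathcal C$, we use the decentralized iteration of \cite{zhang18,ding}. With
\[
\mathcal L_i^t(h)=f_i(h)+2\ip{\lambda_i^t}{h}+\eta\sum_{j\in\mathscr B_i}\big\|\tfrac12(h_i^t+h_j^t)-h\big\|^2,
\]
it reads
\begin{align}
h_i^{t+1}&=\mathscr O(\mathcal L_i^t,\beta),\label{eq:primal}\\
\lambda_i^{t+1}&=\lambda_i^t+\frac\eta2\sum_{j\in\mathscr B_i}(h_i^{t+1}-h_j^{t+1}).\label{eq:dual}
\end{align}
As in \cite{ding}, the optimizer $\mathscr O$ is an arbitrary map whose inputs are an objective function and a tolerance. It has no other access to the data. It returns $h\in\mathcal C$ such that $\|\nabla\mathcal L_i^t(h)+\mathbf n\|\le\beta$ for some $\mathbf n$ in the normal cone of $\mathcal C$ at $h$. In the interior of $\mathcal C$ this is the gradient norm test of \cite{ding}.

\subsection{Differential Privacy}
Two inputs are neighboring if one record of one agent is replaced. The adversary sees every message.

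\begin{definition}[$\rho$-zCDP \cite{bun}]
A mechanism is $\rho$-zCDP if, for all neighboring inputs and all $s>1$, the R\'enyi divergence of order $s$ between its two output laws is at most $\rho s$.
\end{definition}

\begin{lemma}[\cite{bun}]\label{lem:zcdp}
Adding $\mathcal N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta_2$ is $\Delta_2^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition and are preserved by post-processing. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$.
\end{lemma}

\subsection{Gaussian Polynomials and Regular Losses}
For a degree $m\ge1$ and a scale $r>0$, define the \emph{Gaussian polynomial}
\begin{equation}\label{eq:W}
W(h)=\sum_{k=1}^m r^{1-k}\ip{b_k}{h^{\otimes k}},
\end{equation}
where the tensors $b_k\in(\R^d)^{\otimes k}$ have independent standard normal entries. The case $m=1$ is the usual linear perturbation. On a ball of radius $r/2$, the higher degrees enlarge the noise only by a constant factor.

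\begin{lemma}\label{lem:noise}
Let $\Gamma\ge1$ and $\kappa=\sqrt d+\sqrt{2\Gamma}$. With probability at least $1-2e^{-\Gamma}$, all $\|h\|\le r/2$ satisfy $\|\nabla W(h)\|\le12\kappa$ and $\|\nabla^2W(h)\|\le80\kappa/r$.
\end{lemma}
\begin{proof}
Let $|b_k|$ be the supremum of $\ip{b_k}{u_1\otimes\dots\otimes u_k}$ over unit vectors $u_l$. For $t_l\in[-1,1]$, induction gives $1-\prod_lt_l\le\sum_l(1-t_l)$. So the increments of this Gaussian process are dominated in variance by those of $\sum_l\ip{g_l}{u_l}$, where the $g_l$ are independent standard normal vectors. The Sudakov--Fernique inequality \cite{lt} gives $\E|b_k|\le k\sqrt d$.

Gaussian concentration \cite{lt} says that a 1-Lipschitz function of a standard normal vector exceeds its mean by $y$ with probability at most $e^{-y^2/2}$. Hence $|b_k|\le k\kappa$ for all $k$, except with probability $\sum_ke^{-k^2\Gamma}\le2e^{-\Gamma}$. On this event,
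\begin{align*}
\|\nabla W(h)\|&\le\kappa\textstyle\sum_{k\ge1}k^22^{1-k}=12\kappa,\\
r\|\nabla^2W(h)\|&\le\kappa\textstyle\sum_{k\ge2}k^2(k-1)2^{2-k}=80\kappa.\qedhere
\end{align*}
\end{proof}

We call $\phi:\R\to\R$ \emph{$\bar r$-regular} if $|\phi^{(k+1)}|\le k!\,\bar r^{-k}$ on $\R$ for all $k\ge0$.

\begin{lemma}\label{lem:reg}
(a) The logistic loss $\Ls(u)=\ln(1+e^{-u})$ is 1-regular.
(b) For any loss in our class and $g\sim\mathcal N(0,1)$, the function $\phi(u)=\E\Ls(u+\bar rg)$ is convex and $\bar r$-regular, and $0\le\phi-\Ls\le c_1\bar r^2/2$.
\end{lemma}
\begin{proof}
(a) On the strip $|\operatorname{Im}u|\le\pi/2$ we have $|1+e^{\pm u}|\ge1$. Apply Cauchy's estimate to $\Ls'(u)=-1/(1+e^u)$.

(b) Differentiating the Gaussian density gives $\phi^{(k+1)}(u)=\bar r^{-k}\E[\Ls'(u+\bar rg)\mathrm{He}_k(g)]$, and the Hermite polynomial satisfies $\E\,\mathrm{He}_k(g)^2=k!$. Averaging preserves convexity. The last claim follows from Jensen's inequality and Taylor's theorem.
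\end{proof}

\section{Functionally Perturbed ADMM}\label{sec:fp}
Our algorithms touch the data through one operation. A \emph{rule} of size $A$ at scale $r$ is a public map that assigns to each possible record $z$ a polynomial
\[
q_z(u)=\sum_{k=1}^m\gamma_k(z)r^{1-k}u^k,\qquad\sum_{k=1}^m\gamma_k(z)^2\le A^2.
\]
In a \emph{release} with noise level $\sigma$, every agent $i$ draws an independent copy $W_i$ of \eqref{eq:W} and forms
\begin{equation}\label{eq:P}
P_i(h)=\frac1n\sum_{z\in D_i}q_z(z^Th)+\sigma W_i(h).
\end{equation}
A noisy gradient is a release with $m=A=1$. We write $\bar P$ and $\bar W$ for the averages over the agents.

Fix a failure probability $\xi\in(0,1)$. Let $K$ be the total number of releases, which is fixed in advance and does not depend on the noise levels. Put
\[
\Gamma=\ln(4K/\xi),\qquad\kappa=\sqrt d+\sqrt{2\Gamma}.
\]
Algorithm~\ref{alg:solve} makes one release and runs ADMM on it. No noise is added to the approximate solutions.

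\begin{algorithm}[t]
\caption{$\textsc{Solve}(q,r,\mu)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE Set $\nu=\mu r/32$, $\sigma=\sqrt N\nu/(160\kappa)$, $M=\mu+1+(2+N\nu)/r$ and $\eta=12M^2/(\mu\chi_G)$, where $\chi_G$ is the smallest positive eigenvalue of the graph Laplacian.
\STATE Each agent forms $P_i$ by \eqref{eq:P}, and sets $f_i=P_i+\frac\mu2\|\cdot\|^2$ and $h_i^0=\lambda_i^0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Each agent performs \eqref{eq:primal} on $\mathcal C=\{\|h\|\le r/2\}$, sends $h_i^{t+1}$ to its neighbors, and performs \eqref{eq:dual}.
\ENDFOR
\STATE \textbf{Return} $h=\frac1T\sum_{t=1}^Th_1^t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:halve} uses Taylor polynomials to reduce the gap $\Delta$ from $2a$ to $a$. It works with a surrogate loss $\phi$. In general we take $\bar r=\min\{B,\sqrt{a/c_1}\}$ and $\phi$ from Lemma~\ref{lem:reg}(b). For the logistic loss with $B\ge1$ we take $\bar r=1$ and $\phi=\Ls$. In both cases $\phi$ is convex and $\bar r$-regular, $\bar r\le B$, and $0\le\phi-\Ls\le a/2$.

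\begin{algorithm}[t]
\caption{$\textsc{Halve}(x_0,a)$ with degree $m$}\label{alg:halve}
\begin{algorithmic}[1]
\STATE Set $\tau=(\bar r/B)^{2/3}(a/(64B))^{2/(3m+1)}$, $r=B\tau^{3/2}$, $\mu=a/(\tau B)^2$, $S=\lceil128/\tau\rceil$ and $v_0=0$.
\FOR{$s=0,\dots,S-1$}
\STATE $w_s=(1-\tau)x_s+\tau v_s$.
\STATE $h_s=\textsc{Solve}(q,r,\mu)$ with $q_z(u)=\sum_{k=1}^m\phi^{(k)}(z^Tw_s)u^k/k!$.
\STATE $\omega_s=\min\{1,\mu r/(2\|\nabla\bar P(h_s)\|)\}$.
\STATE Each agent releases $\frac1n\sum_{z\in D_i}\phi'(z^T(w_s+h_s))z+\mathcal N(0,\sigma^2I)$, with $\sigma$ as in Line 4. Let $\hat g_s$ be the average.
\STATE $x_{s+1}=(1-\omega_s)x_s+\omega_s(w_s+h_s)$.
\STATE Let $v_{s+1}$ be the projection of $v_s-\omega_s\hat g_s/(\mu\tau)$ onto $\|v\|\le B$.
\ENDFOR
\STATE \textbf{Return} $(x_S+\tau\sum_{s<S}\omega_sx_s)/(1+\tau\sum_{s<S}\omega_s)$.
\end{algorithmic}
\end{algorithm}

\textbf{FP-ADMM} starts from $x=0$, performs $x\leftarrow\textsc{Halve}(x,2^j\alpha)$ for $j=J-1,\dots,0$, and outputs $\hat\theta=x$. In each step $s$, the vectors $h_s$, $\nabla P_i(h_s)$ and the noisy gradients are relayed through the graph, so all agents hold the same $x_s$ and $v_s$.

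The outer loop is a form of Monteiro--Svaiter acceleration \cite{ms} with a ball oracle \cite{ball}, and $\omega_s$ adapts the momentum damping of \cite{damping}. Carmon et al.\ \cite{resque} combined ball acceleration with Gaussian smoothing for parallel and centrally private optimization. The task here is to implement each ball step with two releases and to lose no logarithmic factor in privacy. Line 6 is needed because $h_s$ depends on the noise in $\bar P$, so $\nabla\bar P(h_s)$ may be biased.

\subsection{Privacy Analysis}
\begin{theorem}\label{thm:priv}
Suppose a protocol uses the data only through $K$ releases. Their sizes $A_l$ and noise levels $\sigma_l$ are fixed in advance, and their rules may depend on earlier releases. Then its whole transcript is $\rho$-zCDP with
\[
\rho=\sum_{l=1}^K\frac{2A_l^2}{n^2\sigma_l^2}.
\]
This applies to FP-ADMM for every $T$, every $\beta$ and every optimizer.
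\end{theorem}
\begin{proof}
Let a record of agent $i$ be replaced, and condition on all earlier releases. The other agents' next releases have the same law under both inputs. The polynomial $P_i$ is a function of the vector
\[
\Big(\frac1n\sum_{z\in D_i}\gamma_k(z)z^{\otimes k}+\sigma b_k\Big)_{k=1}^m .
\]
The Euclidean norm of $z^{\otimes k}$ is $\|z\|^k\le1$, so this is a Gaussian mechanism of sensitivity at most $2A/n$. Every message is a post-processing of the releases. Apply Lemma~\ref{lem:zcdp}.
\end{proof}

\begin{remark}
The Taylor rule has $|\gamma_k|\le1/k$, because $r\le\bar r$, and so $A^2\le2$. At the noise level that PP-ADMM uses for its linear term, such a release costs at most $2\rho_{i1}$. The bound $T(\rho_{i1}+\rho_{i2})$ then becomes $2K\rho_{i1}$. The post-processing argument is that of functional perturbation \cite{fm,nozari}. The work lies in showing that a small $K$ and large noise levels still give an accurate classifier.
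\end{remark}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:fp}
For every $m\ge1$, $T$ and $\beta$, FP-ADMM is $\rho$-zCDP with
\begin{equation}\label{eq:rho}
\rho\le C\,\frac{B^2(d+\ln(K/\xi))}{Nn^2\alpha^2},
\end{equation}
and $\|\hat\theta\|\le2B$. If in every call of \textsc{Solve}
\begin{equation}\label{eq:T}
T\ge\frac{8\eta N^2r^2M^2}{\mu\nu^2},\qquad\beta\le\frac{\mu\nu}{6M\sqrt N},
\end{equation}
then $\Delta(\hat\theta)\le\alpha$ with probability at least $1-\xi$, for every dataset. For $m=J+6$ the number of releases is
\[
K=O\big((c_1B^2/\alpha)^{1/3}+J\big),
\]
and $K=O(B^{2/3}J)$ for the logistic loss with $B\ge1$. For any other $m$, these bounds hold with an extra factor $(B/\alpha)^{2/(3m+1)}$.
\end{theorem}

The thresholds for $T$ and $1/\beta$ in \eqref{eq:T} are polynomial in $N$, $B$, $c_1$ and $1/\alpha$, and do not involve $n$ or $d$. We prove the theorem through two lemmas. The first must allow nonconvex $f_i$, since $\mu$ is only chosen to dominate the averaged noise. It adapts the Lyapunov function of \cite{shi} and the restricted convexity argument of \cite{extra}.

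\begin{lemma}\label{lem:solve}
Assume \eqref{eq:T}, and suppose that on $[-r/2,r/2]$ the rule satisfies
\begin{equation}\label{eq:rule}
|q_z'|\le2,\qquad-\nu/(2r)\le q_z''\le1+2/r.
\end{equation}
With probability at least $1-4e^{-\Gamma}$, the following hold. On $\mathcal C$ we have $\|\sigma\nabla\bar W\|\le\nu/2$ and $\|\nabla^2\bar P\|\le M-\mu$. The function $\bar f=\bar P+\frac\mu2\|\cdot\|^2$ has a unique minimizer $h^*$ on $\mathcal C$. The output of \textsc{Solve} satisfies $\|h-h^*\|\le\nu/M$.
\end{lemma}
\begin{proof}
\emph{Noise.} The polynomial $\sqrt N\,\bar W$ has the law \eqref{eq:W}. By Lemma~\ref{lem:noise}, $\|\sigma\nabla\bar W\|\le\nu/2$ and $\|\sigma\nabla^2\bar W\|\le\nu/(2r)$ on $\mathcal C$, except with probability $2e^{-\Gamma}$. Apply the lemma also to each $W_i$ with $\Gamma+\ln N\le N\Gamma$ in place of $\Gamma$. Except with another probability $2e^{-\Gamma}$, every $\sigma W_i$ obeys $N$ times these two bounds.

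By \eqref{eq:rule}, on $\mathcal C$ we then have $\|\nabla P_i\|\le Mr$, $\|\nabla^2P_i\|\le M-\mu$ and $\nabla^2\bar P\succeq-(\nu/r)I$. So each $\nabla f_i$ is $M$-Lipschitz, and $\bar f$ is $\mu/2$-strongly convex.

\emph{One iteration.} Let $L_-$ and $L_+$ be the degree matrix minus and plus the adjacency matrix, acting on stacked vectors. Both are positive semidefinite. The vector $\mathbf n^*=-\nabla\bar f(h^*)$ is normal to $\mathcal C$ at $h^*$. Put
\begin{gather*}
X_i^t=h_i^t-h^*,\qquad Y_i^t=2\lambda_i^t+\nabla f_i(h^*)+\mathbf n^*,\\
V^t=\eta\|X^t\|_{L_+}^2+\eta^{-1}\|Y^t\|_{L_-^\dagger}^2,
\end{gather*}
where $\dagger$ is the pseudoinverse. Write $X=X^{t+1}$. By \eqref{eq:dual}, $Y^{t+1}-Y^t=\eta L_-X$ and $\sum_iY_i^t=0$, so $Y^t$ lies in the range of $L_-$. The guarantee of the optimizer becomes
\[
U+(\mathbf n_i-\mathbf n^*)_i+Y^{t+1}+\eta L_+(X-X^t)=e.
\]
Here $U_i=\nabla f_i(h_i^{t+1})-\nabla f_i(h^*)$, the vector $\mathbf n_i$ is normal at $h_i^{t+1}$, and $\|e\|^2\le N\beta^2$. Take the inner product with $X$. The normal vectors contribute a nonnegative term, and $\ip{Y^{t+1}}{X}=\eta^{-1}\ip{Y^{t+1}}{L_-^\dagger(Y^{t+1}-Y^t)}$. Expanding the squares gives
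\begin{equation}\label{eq:lyap}
\ip UX+\tfrac\eta2\|X\|_{L_-}^2+\tfrac12(V^{t+1}-V^t)\le\ip eX.
\end{equation}

Let $y_1$ and $y_2$ be the norms of the components of $X$ along and orthogonal to the consensus subspace. The mean $\bar h$ of the $h_i^{t+1}$ lies in $\mathcal C$. Adding and subtracting $\nabla f_i(\bar h)$ in $U_i$ gives
\[
\ip UX\ge\tfrac\mu2y_1^2-2My_1y_2-My_2^2\ge\tfrac\mu4y_1^2-\tfrac{5M^2}\mu y_2^2.
\]
Also $\frac\eta2\|X\|_{L_-}^2\ge6M^2y_2^2/\mu$. So the first two terms of \eqref{eq:lyap} sum to at least $\frac\mu4\|X\|^2$.

\emph{Summation.} Use $\ip eX\le\frac\mu8\|X\|^2+2N\beta^2/\mu$ and sum over $t$. This yields
\[
\|h-h^*\|^2\le\frac1T\sum_{t=1}^T\|X^t\|^2\le\frac{4V^0}{\mu T}+\frac{16N\beta^2}{\mu^2}.
\]
Since $Y_i^0=\nabla P_i(h^*)-\nabla\bar P(h^*)$, we have $\|Y^0\|^2\le NM^2r^2$. Hence $V^0\le r^2(\eta|\mathscr E|+N\mu/12)\le\eta N^2r^2$, using $\mu\le\eta\chi_G\le\eta N$. Now \eqref{eq:T} gives the claim.
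\end{proof}

\begin{lemma}\label{lem:halve}
Let $a\le B$ and $\|x_0\|\le2B$. The output $x$ of $\textsc{Halve}(x_0,a)$ satisfies $\|x\|\le2B$, and its $2S$ releases cost $O(\kappa^2B^2/(Nn^2a^2))$ in zCDP. If \eqref{eq:T} holds and $\Delta(x_0)\le2a$, then $\Delta(x)\le a$ with probability at least $1-6Se^{-\Gamma}$.
\end{lemma}
\begin{proof}
The parameters satisfy $\tau\le1$, $S\le129/\tau$, $r\le\tau B$ and
\[
\mu r^2=a\tau,\qquad\nu=a/(32B\sqrt\tau).
\]
The privacy cost is at most $6S/(n^2\sigma^2)$, in which $\tau$ cancels. The norm bound follows by induction from $\|x_{s+1}\|\le(1-\omega_s\tau)\|x_s\|+\omega_s(\tau B+r/2)$.

\emph{The model.} With $y=a/(64B)$ we have
\[
(r/\bar r)^m=y^{3m/(3m+1)}\le\min\{1,y/\sqrt\tau\}=\min\{1,\nu/2\}.
\]
For $|u|\le r/2$, Taylor's theorem and regularity give
\begin{align*}
|q_z'(u)-\phi'(z^Tw_s+u)|&\le2^{-m}(r/\bar r)^m,\\
r\,|q_z''(u)-\phi''(z^Tw_s+u)|&\le m2^{1-m}(r/\bar r)^m.
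\end{align*}
As $m2^{1-m}\le1$ and $0\le\phi''\le1/r$, condition \eqref{eq:rule} holds.

Let $\tilde F$ be the empirical risk for the loss $\phi$, let $g_s=\nabla\tilde F(w_s+h_s)$, and let $\zeta_s=\hat g_s-g_s$. Given everything before Line 6, $\zeta_s$ is $\mathcal N(0,\sigma^2I/N)$. So $\|\zeta_s\|\le\kappa\sigma/\sqrt N\le\nu$, except with probability $e^{-\Gamma}$. The variable
\[
Z_s=-\omega_s\ip{\zeta_s}{h_s+\tau(v_s-\theta^*)}
\]
is conditionally a centered Gaussian with standard deviation at most $3\tau B\sigma/\sqrt N$. By the Chernoff bound, except with probability $e^{-\Gamma}$,
\[
\textstyle\sum_sZ_s\le3\tau B\sigma\sqrt{2S\Gamma/N}\le a/4.
\]
We assume these events and those of Lemma~\ref{lem:solve} for all $s$.

\emph{The damping.} We drop the index $s$. Let $\mathrm{clip}$ be the projection onto the ball of radius $\mu r/2$, so that $\omega\nabla\bar P(h)=\mathrm{clip}(\nabla\bar P(h))$. Optimality of $h^*$ gives $\nabla\bar P(h^*)=-\mu'h^*$ with $\mu'\ge\mu$, and $\mu'=\mu$ unless $\|h^*\|=r/2$. In both cases $\mathrm{clip}(\nabla\bar P(h^*))=-\mu h^*$. Since projections are nonexpansive,
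\begin{equation}\label{eq:clip}
\|\omega\nabla\bar P(h)+\mu h\|\le M\|h-h^*\|\le\nu.
\end{equation}
Truncation and noise give $\|\nabla\bar P(h)-g\|\le\nu$, so $\|\omega\hat g+\mu h\|\le3\nu$. If $\omega<1$, then \eqref{eq:clip} gives $\mu\|h\|\ge\mu r/2-\nu\ge\mu r/4$. Whether or not $\omega<1$, it follows that
\begin{equation}\label{eq:progress}
\omega\tau a/2+\mu\|h\|^2/2\ge\tau a/32.
\end{equation}

\emph{The potential.} Put $E_s=\tilde F(x_s)-\tilde F(\theta^*)$ and $R_s=\frac12\mu\tau^2\|v_s-\theta^*\|^2$. The gradient inequality at $w+h$, applied to the point $(1-\tau)x_s+\tau\theta^*$, and convexity give
\[
E_{s+1}\le(1-\omega\tau)E_s+\omega\ip g{h+\tau(v_s-\theta^*)}.
\]
The projected step gives
\[
R_{s+1}\le R_s-\omega\tau\ip{\hat g}{v_s-\theta^*}+\omega^2\|\hat g\|^2/(2\mu).
\]
Add the two and use
\[
\omega\ip{\hat g}h+\frac{\omega^2\|\hat g\|^2}{2\mu}=\frac{\|\omega\hat g+\mu h\|^2}{2\mu}-\frac\mu2\|h\|^2.
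\]
For $\Psi_s=E_s+R_s$ we obtain
\[
\Psi_{s+1}\le\Psi_s-\omega_s\tau E_s-\frac\mu2\|h_s\|^2+\frac{9\nu^2}{2\mu}+Z_s.
\]
Here $\Psi_0\le5a/2+a/2$, and $9\nu^2S/(2\mu)=9a\tau S/2048\le3a/4$. Summing over $s$ and using \eqref{eq:progress},
\[
\Big(E_S-\frac a2\Big)+\tau\sum_{s<S}\omega_s\Big(E_s-\frac a2\Big)\le4a-\frac{S\tau a}{32}\le0.
\]
By Jensen's inequality, $\tilde F(x)-\tilde F(\theta^*)\le a/2$. Since $0\le\tilde F-F\le a/2$, we get $\Delta(x)\le a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
We have $\Delta(0)\le B\le2^J\alpha$, and $2^j\alpha\le B$ for $j<J$. Apply Lemma~\ref{lem:halve} to each call, conditionally on the past. The failure probabilities sum to at most $3Ke^{-\Gamma}\le\xi$. The privacy costs form a geometric series, which gives \eqref{eq:rho}. Finally,
\[
K\le258\,(64B/\alpha)^{2/(3m+1)}\sum_{j<J}(B/\bar r_j)^{2/3},
\]
where $\bar r_j$ is the value of $\bar r$ for $a=2^j\alpha$. For $m=J+6$ the middle factor is at most 2. The $j$th summand is at most $1+(c_1B^2/(2^j\alpha))^{1/3}$ in general, and is $B^{2/3}$ for the logistic loss.
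\end{proof}

\begin{remark}\label{rem:impl}
The tensors need not be stored. The field $W_i$ is Gaussian with covariance $r^2\sum_{k=1}^m(h^Th'/r^2)^k$, so its values and gradients can be sampled on demand by conditioning on earlier queries. The ADMM messages are vectors in $\R^d$.

Alternatively, the agents can send the $\binom{d+m}m-1$ coefficients of $P_i$ to an untrusted server, and then $K$ is the number of communication rounds. For fixed $m$ these messages have polynomial size. The exponent $1/2$ of \cite{gao} is beaten already by $m=4$ for general margin losses, and by $m=2$ for the logistic loss.
\end{remark}

\subsection{Sample Complexity Analysis}
Now let the records be independent, with laws that may differ between agents, and let $\mathbb L(\theta)=\E F(\theta)$. In high dimension we first apply a public random projection, as Arora et al.\ \cite{arora} do in the central model.

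\begin{theorem}\label{thm:pop}
Let $\rho>0$ and $d_*=\min\{d,c_1B^2/\alpha\}$. Suppose that
\[
n\ge C\max\left\{\frac{B^2}{N\alpha^2},\ \frac{B\sqrt{d_*+\ln(KB/\alpha)}}{\alpha\sqrt{N\rho}}\right\}.
\]
Then FP-ADMM, run as in the proof with \eqref{eq:T} in force, is $\rho$-zCDP and its output $\theta$ satisfies $\E\,\mathbb L(\theta)\le\mathbb L(\theta_{ref})+\alpha$ for all $\|\theta_{ref}\|\le B$. Its number $K$ of releases obeys the bounds of Theorem~\ref{thm:fp}.
\end{theorem}
\begin{proof}
It suffices to obtain excess risk $O(\alpha)$ and then rescale $\alpha$. Take $\xi=\alpha/B$ and $d'=\lceil c_1B^2/\alpha+4\ln(B/\alpha)\rceil$.

If $d\le d'$, run FP-ADMM directly. Privacy follows from \eqref{eq:rho}, and $\E[F(\hat\theta)-F(\theta_{ref})]\le\alpha+3B\xi=4\alpha$. Symmetrization and the contraction principle \cite{lt} give
\[
\E\sup_{\|\theta\|\le2B}(\mathbb L(\theta)-F(\theta))\le4B/\sqrt{Nn}=O(\alpha),
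\]
which proves the claim in this case.

If $d>d'$, draw a public $d'\times d$ matrix $\Phi$ with independent $\mathcal N(0,1/d')$ entries. Replace each record by $z'=\Phi z/2$ if $\|\Phi z\|\le2$, and by $z'=0$ otherwise. Run FP-ADMM in dimension $d'$ with norm bound $4B$, and output $\Phi^T\hat\theta/2$. For each $\Phi$, neighboring inputs stay neighboring, so privacy follows as before.

Let $\mathbb L'$ be the population risk of the new records given $\Phi$. Put $\theta'=2\Phi\theta_{ref}$ if $\|\Phi\theta_{ref}\|\le2B$, and $\theta'=0$ otherwise. The first case gives $\E\,\mathbb L'(\hat\theta)\le\E\,\mathbb L'(\theta')+O(\alpha)$. For a fixed vector $u$, Gaussian concentration gives $\Pr[\|\Phi u\|>2\|u\|]\le e^{-d'/2}$. Since $\|\hat\theta\|\le8B$, the Cauchy--Schwarz inequality yields
\[
\E[\mathbb L(\Phi^T\hat\theta/2)-\mathbb L'(\hat\theta)]\le4Be^{-d'/4}\le4\alpha.
\]
For fixed $z$, the variable $\ip{\Phi z}{\Phi\theta_{ref}}$ has mean $z^T\theta_{ref}$ and variance at most $2B^2/d'$. It equals $\ip{z'}{\theta'}$ outside an event of probability at most $2e^{-d'/2}$, on which the latter is zero. Taylor's theorem and Cauchy--Schwarz give
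\[
\E\,\mathbb L'(\theta')-\mathbb L(\theta_{ref})\le c_1B^2/d'+\sqrt6Be^{-d'/4}\le4\alpha.
\]
Adding the three bounds completes the proof.
\end{proof}

\begin{remark}
The sample complexity in \cite{ding} contains an unquantified optimization gap, and Theorem~\ref{thm:pop} does not. For margin losses, the theorem also removes the logarithmic factors that multiply the rate of \cite{gao}, and replaces $d$ by $d_*$.
\end{remark}

\section{Improved Functionally Perturbed ADMM}\label{sec:ifp}
In this section $\Ls$ is the logistic loss and $B\ge1$. FP-ADMM spends almost no privacy on its early calls, because the cost of reaching the gap $2^j\alpha$ is proportional to $4^{-j}$. We use this slack to release rules of exponentially large size, which model the loss on the whole ball $\|\theta\|\le B$. Their error is proportional to the current gap, so one release lowers $j$ by a fixed fraction of $j$.

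The model combines Chebyshev approximation, used for one-shot private learning in \cite{zheng}, with a gradient correction in the style of \cite{dane}. Let $\|x\|\le B$ and $\vartheta\in(0,1]$. Let $\psi$ be the Chebyshev series of $\Ls''$ on $[-B,B]$, truncated at degree $m_0=\lceil6B^2+B\ln(1/\vartheta)\rceil$. Define a rule by
\begin{equation}\label{eq:cheb}
q_z''=\psi,\qquad q_z'(z^Tx)=\Ls'(z^Tx),\qquad q_z(0)=0.
\end{equation}
We write $\textsc{Jump}(x,a,\vartheta)$ for $\textsc{Solve}(q,2B,a/(2B^2))$. Its output is the next classifier. Algorithm~\ref{alg:ifp} gives the whole procedure.

\begin{algorithm}[t]
\caption{IFP-ADMM}\label{alg:ifp}
\begin{algorithmic}[1]
\STATE Set $x=0$ and $j=J$.
\WHILE{$j\ge100B^2$}
\STATE $j'=j-\lfloor j/(9B)\rfloor$.
\STATE $x\leftarrow\textsc{Jump}(x,2^{j'}\alpha,2^{j'-j})$, and $j\leftarrow j'$.
\ENDWHILE
\WHILE{$j>0$}
\STATE $j\leftarrow j-1$, and $x\leftarrow\textsc{Halve}(x,2^j\alpha)$ with $m=J+6$.
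\ENDWHILE
\STATE \textbf{Return} $\hat\theta=x$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Convergence Analysis}
\begin{theorem}\label{thm:ifp}
For the logistic loss and $B\ge1$, IFP-ADMM makes
\[
K=O\big(\min\{B^{2/3}J,\ B^{8/3}+B\ln J\}\big)
\]
releases, where $J=\lceil\log_2(B/\alpha)\rceil$. For every $T$ and $\beta$ it satisfies \eqref{eq:rho}, and $\|\hat\theta\|\le2B$. Under \eqref{eq:T}, $\Delta(\hat\theta)\le\alpha$ with probability at least $1-\xi$. Theorem~\ref{thm:pop} holds for IFP-ADMM with this $K$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:jump} below and Lemma~\ref{lem:halve} maintain $\Delta(x)\le2^j\alpha$, with total failure probability at most $4Ke^{-\Gamma}=\xi$. The first loop keeps $\|x\|\le B$ and the second keeps $\|x\|\le2B$.

In a jump from $j$ to $j'$ we have $j'\ge8j/9\ge80B^2$ and $j-j'\le j'/(8B)$. By Lemma~\ref{lem:cheb} below, its rule has size satisfying
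\[
A^2\le2^{40B^2+4B(j-j')}\le2^{j'}.
\]
Here $\nu=2^{j'}\alpha/(32B)$. By Theorem~\ref{thm:priv}, the jump costs $O(2^{-j'}\kappa^2B^2/(Nn^2\alpha^2))$. The values $j'$ are distinct positive integers, so the jumps together obey \eqref{eq:rho}. The second loop is bounded as in Theorem~\ref{thm:fp}.

Each jump lowers $j$ by at least $\max\{1,j/(18B)\}$. So there are at most $\min\{J,1+18B\ln J\}$ jumps. They are followed by at most $\min\{J,100B^2\}$ calls of \textsc{Halve}, each with $O(B^{2/3})$ releases. This gives the bound on $K$. The proof of Theorem~\ref{thm:pop} uses only the properties just shown.
\end{proof}

It remains to bound the size of the rule \eqref{eq:cheb} and the progress of one jump. We use Bernstein's theorem \cite[Theorem 8.1]{trefethen}. It says that if a function is analytic and bounded by 1 in the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$, then its $k$th Chebyshev coefficient is at most $2\varrho^{-k}$ in modulus.

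\begin{lemma}\label{lem:cheb}
On $[-B,B]$ we have $|\psi-\Ls''|\le\varepsilon:=\vartheta e^{-B}/64$. At scale $r=2B$, the rule \eqref{eq:cheb} satisfies \eqref{eq:rule} and has a size $A$ with $A^2\le2^{40B^2}\vartheta^{-4B}$.
\end{lemma}
\begin{proof}
The function $\Ls''(u)=1/((1+e^u)(1+e^{-u}))$ is analytic and bounded by 1 on $|\operatorname{Im}u|\le\pi/2$. Since $B\sinh(1/B)\le\sinh1<\pi/2$, Bernstein's theorem applies to $y\mapsto\Ls''(By)$ with $\varrho=e^{1/B}$. The truncation error is at most
\[
2\varrho^{-m_0}/(\varrho-1)\le2Be^{-6B}\vartheta\le\varepsilon.
\]
On $[-B,B]$ we have $e^{-B}/4\le\Ls''\le1/4$. So $0\le q_z''\le1$ and $|q_z'|\le1+2B\varepsilon\le2$, which gives \eqref{eq:rule}.

Let $\mathsf T_k$ be the Chebyshev polynomials. The recurrence $\mathsf T_{k+1}(2y)=4y\mathsf T_k(2y)-\mathsf T_{k-1}(2y)$ shows that the coefficients of $\mathsf T_k(2y)$ in $y$ have absolute sum at most $5^k$. Hence $\psi(u)=\sum_k\psi_k(u/r)^k$ with $\sum_k|\psi_k|\le3\cdot5^{m_0}$. The rule has $\gamma_{k+2}=r\psi_k/((k+1)(k+2))$ and $|\gamma_1(z)|=|q_z'(0)|\le2$. So $A=5^{m_0+1}B$ is a valid size. The claim follows from $m_0+1\le8B^2+B\ln(1/\vartheta)$.
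\end{proof}

\begin{lemma}\label{lem:jump}
Assume \eqref{eq:T}, $\|x\|\le B$ and $\Delta(x)\le a/\vartheta$. With probability at least $1-4e^{-\Gamma}$, the output $h$ of $\textsc{Jump}(x,a,\vartheta)$ satisfies $\Delta(h)\le a$.
\end{lemma}
\begin{proof}
Here $\mathcal C=\{\|\theta\|\le B\}$. Let $Q=\bar P-\sigma\bar W$ be the noiseless model, and let $\Sigma=\frac1{Nn}\sum_i\sum_{z\in D_i}zz^T$, which may be singular. Optimality of $\theta^*$ and $\Ls''\ge e^{-B}/4$ give
\[
\Delta(\theta)\ge\tfrac18e^{-B}\|\theta-\theta^*\|_\Sigma^2\qquad(\theta\in\mathcal C).
\]
The function $\Ls-q_z$ has zero derivative at $z^Tx$ and second derivative bounded by $\varepsilon$ in modulus. So $H=F-Q$ satisfies, for $\theta\in\mathcal C$,
\begin{align}
|H(\theta)-H(x)|&\le\tfrac\varepsilon2\|\theta-x\|_\Sigma^2\le8\varepsilon e^B(\Delta(\theta)+\Delta(x))\notag\\
&\le(\Delta(\theta)+a)/8.\label{eq:rel}
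\end{align}
Assume the event of Lemma~\ref{lem:solve}, with $\nu=a/(32B)$. From $\bar f(h^*)\le\bar f(\theta^*)$ we get $Q(h^*)-Q(\theta^*)\le\nu B+\mu B^2/2$. Since $\|\nabla Q\|\le2$ and $M\ge2/r$, we also have $Q(h)-Q(h^*)\le\nu r$. Thus
\[
Q(h)-Q(\theta^*)\le a/32+a/4+a/16\le a/2.
\]
Applying \eqref{eq:rel} at $h$ and at $\theta^*$ gives $\Delta(h)\le a/2+(\Delta(h)+a)/8+a/8$. Hence $\Delta(h)\le6a/7$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}
Both bounds concern the logistic loss, which we write as $\Ls(u)=\ln2+\ln\cosh(u/2)-u/2$. For $0<\delta\le1/2$, put
\[
\varphi_\delta(u)=\ln\cosh(u/2)-\delta u/2.
\]
This convex function is minimized at $u_\delta=\ln\frac{1+\delta}{1-\delta}\in[2\delta,4\delta]$. It is nonnegative for $u\le0$, and $\varphi_\delta(u_\delta)\le\varphi_\delta(2\delta)\le-\delta^2/2$.

\subsection{Optimality of the Privacy Loss}
We allow any finite protocol in which each message is public and depends only on earlier messages, public coins, and the sender's own data and independent coins. The transcript includes the public coins, and the output is a function of the transcript. The instance follows the rare-feature construction of \cite{arora}. The information bound is in the spirit of \cite{barnes}.

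\begin{theorem}\label{thm:lb}
Let $B\ge1$, $d\ge B^2$, $\alpha\le2^{-8}$ and $\rho\le1$. Suppose a protocol has a $\rho$-zCDP transcript, and that for i.i.d.\ records from any law its output satisfies $\E\,\mathbb L(\hat\theta)\le\min_{\|\theta\|\le B}\mathbb L(\theta)+\alpha$. Then
\[
\rho\ge c\,\frac{B^2\min\{d,B^2/\alpha\}}{Nn^2\alpha^2}.
\]
\end{theorem}
\begin{proof}
Let $k=\min\{d,\lfloor B^2/(256\alpha)\rfloor\}\ge B^2/2$. Put $\delta=B/(4\sqrt k)\le1/2$ and $p=16\alpha/\delta^2\le1$. For $v\in\{\pm1\}^k$, let a record equal $\pm e_j$ with probability $p(1\pm\delta v_j)/(2k)$ for each $j\le k$, and 0 otherwise. Then
\[
\mathbb L(\theta)=\ln2+\frac pk\sum_{j\le k}\varphi_\delta(v_j\theta_j).
\]
The minimizer $u_\delta v$ has norm at most $B$. Each $j$ with $v_j\theta_j\le0$ adds at least $p\delta^2/(2k)=8\alpha/k$ to the excess risk.

Suppose the transcript laws of any two $v$ differing in one coordinate were within total variation $1/2$. For uniform $v$, each event $v_j\hat\theta_j\le0$ would have probability at least $1/4$. The mean excess risk would then be at least $2\alpha$. So some pair, differing in a coordinate $j$, is at distance more than $1/2$.

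Join this pair by the laws with $\Pr[\pm e_j]=p/(2k)\pm y/2$, for $|y|\le y_0=p\delta/k=64\alpha/(B\sqrt k)$. Let $\pi$ be the density of the transcript $\Pi$ at parameter $y$, and let $I(y)$ be its Fisher information. Let $\pi_\pm$ be the density given that one fixed record equals $\pm e_j$. The conditional expectation of that record's score given $\Pi$ is $(\pi_+-\pi_-)/(2\pi)$. By zCDP at order 2 and joint convexity of the $\chi^2$-divergence,
\[
\chi^2(\pi_\pm\,\|\,\pi)\le e^{2\rho}-1\le7\rho.
\]
So this conditional expectation has $L^2$ norm at most $\sqrt{7\rho}$. If $U_i$ is the score of $D_i$, the triangle inequality gives $\E(\E[U_i|\Pi])^2\le7n^2\rho$.

The likelihood of a transcript is a product with one factor per agent. The datasets are therefore independent given $\Pi$, and for $i\ne l$,
\[
\E\big[\E[U_i|\Pi]\,\E[U_l|\Pi]\big]=\E[U_iU_l]=0.
\]
Thus $I(y)=\E(\sum_i\E[U_i|\Pi])^2\le7Nn^2\rho$. The total variation distance is at most $\frac12\int_{-y_0}^{y_0}\sqrt{I(y)}\,dy$. So $1/2\le y_0n\sqrt{7N\rho}$, which is the claim.
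\end{proof}

\begin{remark}
In the range of Theorem~\ref{thm:lb}, let also $d\ge\ln(B/\alpha)$ and $Nn\ge CB^2/\alpha^2$. Then Theorems~\ref{thm:pop} and~\ref{thm:ifp} match the lower bound up to an absolute constant, simultaneously in $B$, $d$, $N$, $n$ and $\alpha$.
\end{remark}

\subsection{Iterations Needed by PP-ADMM}
PP-ADMM \cite{ding} runs \eqref{eq:primal} and \eqref{eq:dual} on $\R^d$. Its $f_i$ is the local empirical risk plus a regularizer and a fresh Gaussian linear term, and it adds Gaussian noise to each solution. We show that tuning cannot make its factor $T$ small. The proof uses the chain construction familiar from distributed optimization \cite{arjevani}.

\begin{theorem}\label{thm:pp}
Consider PP-ADMM with two agents, a regularizer proportional to $\|\theta\|^2$ and exact local solutions. Its parameters and starting point are arbitrary, but do not depend on the values of the records. For every $T$ and either agent, there are arbitrarily large datasets in dimension $2T$ on which, with $B=1$, that agent's $T$th iterate has $\Delta\ge c/T^3$ with probability at least $1/2$.
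\end{theorem}
\begin{proof}
Let $k=2T$, $l=\lceil4\sqrt k\rceil$, $\delta=1/l$ and $v\in\{\pm1\}$. Group 0 has $l+1$ copies of $ve_1$ and $l-1$ copies of $-ve_1$. For $1\le j<k$, group $j$ has $l$ copies of each of $\pm(e_j-e_{j+1})/2$. One agent holds the even groups and the other holds the odd groups. All records may be replicated equally often. Then
\[
F(\theta)=\ln2+\frac1k\Big[\varphi_\delta(v\theta_1)+\sum_{j=1}^{k-1}\ln\cosh\frac{\theta_j-\theta_{j+1}}4\Big].
\]
The vector $vu_\delta(1,\dots,1)$ minimizes every term and has norm at most 1.

Suppose $v\theta_k\le0$. If $v\theta_1\le u_\delta/2$, the first term in the bracket exceeds its minimum by $\Omega(\delta^2)$. Otherwise $|\theta_1-\theta_k|\ge\delta$, and by Jensen's inequality the sum is $\Omega(\delta^2/k)$. In both cases $\Delta(\theta)=\Omega(k^{-3})$.

Run the algorithm for both signs with the same noise. Each local problem separates into blocks of at most two consecutive coordinates, and $v$ enters only the block $\{1\}$ of the first agent. All other operations act coordinatewise. By induction, after $t$ iterations the primal and dual coordinates above $t$ do not depend on $v$. In particular, coordinate $k$ of the $T$th iterate does not. For one of the two signs, therefore, $v\theta_k\le0$ with probability at least $1/2$.
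\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that private ADMM need not pay for its iterations or for inexact local solutions. It is enough to pay for a few noisy polynomial models. For classifiers of bounded norm, $O(\alpha^{-1/3})$ models suffice for all smooth margin losses in the class of \cite{ding}. For logistic regression, $O(\log\log(1/\alpha))$ models suffice and the privacy loss is optimal up to a constant.

The results are theoretical, and the constants and the threshold for $T$ are large. We reduce the number of private releases, and with a server the number of rounds, but we do not claim fewer communicated bits. We also do not prove that our bounds on $K$ are optimal. Settling this, and extending the doubly logarithmic bound to multiclass losses, are natural next steps.

\end{document}
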